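# As Few Samples as Possible: Instance-Optimal Statistical Model Checking of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking estimates the optimal reachability probability of a Markov decision process (MDP) from sampled transitions. How many samples does a given MDP require? Existing sharp answers concern the worst case, a vanishing error probability, or a single strategy. For every MDP, every error probability $\delta\le 1/10$ and every allocation of samples, we determine the asymptotically smallest width of a sound interval up to a universal constant. One method attains this width on all MDPs at once, even against competitors tailored to the MDP at hand. It yields an online algorithm that is optimal, up to a constant, among all algorithms with convergent sampling frequencies. The main tool is a general theorem: in every Gaussian detection problem, the second-moment lower bound is tight up to a constant factor in signal strength.

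## 1 Introduction

*Markov decision processes* (MDPs) model systems that combine choice and chance. When their transition probabilities are unknown, *statistical model checking* (SMC) uses simulations to estimate the optimal probability of reaching a goal, up to precision $\varepsilon$ and with error probability $\delta$. The established approach bounds each transition distribution separately and solves the resulting interval MDP [2,3]. Kueffner, Meggendorfer, Weininger and Wienhöft [1] combine it with confidence sequences and greatly reduce the number of samples. They want this number to be as low as possible, but leave open what that means: it depends on the unknown probabilities, and worst cases say little about a particular model.

We compare a method, on each MDP, with the best sound method for *that* MDP. The difficulty lies in *ties*, i.e. several optimal actions in one state, which arise naturally from symmetric components and interleavings. With ties, the value is not differentiable in the probabilities, and a sound method must exclude that any of exponentially many strategies is slightly better than it appears. The usual tools then fail on both sides. On a simple MDP with $K$ tied choices and constant $\delta$, change-of-measure arguments give a lower bound of order $1/\varepsilon^2$, and interval MDPs need order $K/\varepsilon^2$ samples. The truth is $\sqrt K/\varepsilon^2$.

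**Contributions.** We define the *radius* of an MDP by an energy minimisation problem that involves only its optimal strategies. We prove the following.

- The radius is the optimal interval width up to a universal constant. One method attains it on every MDP and is sound at every sample size (Thm. 2). The constant does not depend on the size of the MDP, its horizon, its ties, or $\delta$.
- Minimising the radius over sampling frequencies gives the online sample complexity, up to a universal constant, among algorithms whose frequencies converge. With $O(\ln(1/\delta))$ ties, the lower bound holds in expectation for all algorithms (Thm. 3).
- Both results rest on a converse to the second-moment method that holds for arbitrary sets of alternatives (Thm. 1).

Optimality is asymptotic: the MDP and $\delta$ are fixed, and $\varepsilon\to0$. We count samples only, and claim neither efficient computation nor good constants. For many ties and samplers whose frequencies remain random, our bounds leave a gap, quantified in Thm. 3.

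### Related Work

*Sample Complexity.* Worst-case rates for episodic learning are known up to logarithms and a burn-in term [4]. Instance-dependent bounds based on a change of measure [5,6] are designed for $\delta\to0$. They can be loose at fixed confidence [7], and upper bounds for identifying a good strategy carry additional factors [8]. Optimal-value estimation in linear bandits is studied in [9]. Competing with methods tailored to the instance follows the spirit of [10].

*Inference for Values.* For a fixed strategy, the Cramér–Rao bound is attainable [11]. With ties, regular estimators do not exist [12]. The intervals of [13] allow ties, but their guarantee is asymptotic coverage at each fixed distribution, which is weaker than soundness.

*Signal Detection.* Bounding the second moment of a mixture likelihood ratio is the classical route to testing lower bounds [14,15]. Matching tests are usually built problem by problem, and we know of no earlier converse for arbitrary alternatives. Lyons [16] proves an analogous converse for percolation on trees. We use Borell's reverse hypercontractivity [17], whose use for smoothing tests we take from [18]. Narrowing a confidence set after a test, and the resulting fourth root of the dimension, are familiar from confidence balls [19].

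## 2 Preliminaries

Throughout, $0<\delta\le1/10$ and $\ell=\ln(1/\delta)$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Markov Decision Processes

An MDP $\mathcal M$ has a finite set $S$ of states, an initial state $\hat s\in S$, two further terminal states $\top$ and $\bot$, and a finite set $I$ of state-action pairs. Pair $i$ belongs to state $s_i$ and has successor distribution $P_i$. We write $P_if=\sum_rP_i(r)f(r)$. The supports of the $P_i$ form the *graph* of $\mathcal M$. Strategies are memoryless and deterministic unless stated otherwise.

Let $V(s)$ be the maximal probability of reaching $\top$ from $s$, and let $v=V(\hat s)$. As in [1], end components are collapsed beforehand, so every strategy reaches a terminal state almost surely. We assume that all states are reachable and that $0<v<1$. These are properties of the graph.

Let $\mu^\pi_i$ be the expected number of uses of pair $i$ under strategy $\pi$. Telescoping along a path gives, for every function $f$ on states,

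$$\sum_i\mu_i^\pi\,\big(P_if-f(s_i)\big)=\mathbb E^\pi[f(\text{terminal state})]-f(\hat s).\tag{1}$$

A pair is *optimal* if $P_iV=V(s_i)$, and $\Pi^*$ is the set of strategies that choose only optimal pairs. The number of *ties*, $k$, is the number of optimal pairs minus $|S|$. Finally, $\sigma_i^2$ is the variance of $V$ under $P_i$.

### 2.2 Statistical Model Checking

We work in the *grey box* setting: the graph is known and the probabilities are not. Each pair has an independent stream of i.i.d. successors, and using the pair reveals the next entry.

An *interval method with budget* $n\in\mathbb N^I$ maps the first $n_i$ entries of each stream, and private randomness, to an interval. It is *sound* if, for every MDP with the given graph, the interval contains the value with probability at least $1-\delta$.

An *online algorithm* starts in $\hat s$, chooses actions adaptively, and may reset to $\hat s$ for free. It stops after $N_i$ uses of pair $i$, i.e. after $\tau=\sum_iN_i$ samples, and outputs a number. It is *sound* if, for every MDP with the given graph, this number is within $\varepsilon$ of the value with probability at least $1-\delta$.

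> **Problem: Instance-Optimal MDP-SMC**
>
> **Input:** A graph, sampling access, a precision $\varepsilon$ and an error probability $\delta$.
>
> **Goal:** A sound method that, on every MDP, needs at most a constant times as many samples as the best sound method for that MDP.

A competitor may have the true probabilities built in. It must still be sound when they are wrong.

## 3 Instance-Optimal MDP-SMC

We first define the radius, then solve a Gaussian version of the problem, and finally transfer the solution to MDPs. All proofs are in App. A.

### 3.1 The Radius of an MDP

Fix an *allocation* $\omega\in(0,\infty)^I$ and consider the budgets $\lceil t\omega\rceil$ for large $t$. Associate with each $\pi\in\Pi^*$ the vector

$$a^\pi=\big(\mu_i^\pi\sigma_i/\sqrt{\omega_i}\big)_{i\in I}.$$

For a finite set $\mathcal A\subset\mathbb R^d$, put $h_{\mathcal A}(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle$. Intuitively, moving each $P_iV$ by $\theta_i$ standard errors moves the value by $h_{\mathcal A}(\theta)/\sqrt t$, where $\mathcal A=\{a^\pi\mid\pi\in\Pi^*\}$.

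A *prior* $\nu$ is a finitely supported distribution on $\mathbb R^d$, and $c\nu$ denotes its image under $\theta\mapsto c\theta$. Its *energy* is

$$\mathcal E(\nu)=\iint e^{\langle\theta,\theta'\rangle}\,\nu(d\theta)\,\nu(d\theta').$$

The energy is small if two independent draws from $\nu$ rarely overlap.

**Definition 1.** The *radius* of $\mathcal A$ is

$$R_\delta(\mathcal A)=\sup\Big\{\min_{\theta\in\operatorname{supp}\nu}|h_{\mathcal A}(\theta)|\ \Big|\ \mathcal E(\nu)\le1/\delta\Big\}.$$

We write $R_\delta(\mathcal M,\omega)$ for the radius of $\{a^\pi\mid\pi\in\Pi^*\}$.

**Lemma 1.**

1. *$R_\delta(\mathcal M,\omega)$ is non-increasing in $\omega$. Moreover, $R_\delta(\mathcal M,c\omega)=R_\delta(\mathcal M,\omega)/\sqrt c$ and $R_{\delta^2}\le\sqrt2R_\delta$.*
2. *The number $\alpha=\max_{\pi\in\Pi^*}\|a^\pi\|$ is positive, and*
$$\alpha^2\ell\ \le\ R_\delta(\mathcal M,\omega)^2\ \le\ 6\alpha^2\sqrt{\ell(\ell+k)}.$$
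3. *$R_\delta(\mathcal A)$ is continuous in the vectors of $\mathcal A$.*

The term $\alpha^2\ell$ is what a change of measure to a single alternative MDP detects. Without ties it is the whole answer. Sec. 4 shows that the upper bound is also attained up to a constant.

### 3.2 Gaussian Tests

Let $\mathbb P_\theta$ be the law $\mathcal N(\theta,\mathrm{Id})$, with density $L_\theta(x)=e^{\langle\theta,x\rangle-\|\theta\|^2/2}$ with respect to $\mathbb P_0$. For a prior, put $L_\nu=\int L_\theta\,\nu(d\theta)$. Then $\mathcal E(\nu)=\mathbb E_0[L_\nu^2]$, so priors of small energy are hard to distinguish from noise. They are in fact the only obstacle to testing.

**Theorem 1.**

1. *Every prior satisfies $\mathbb E_0[1/L_\nu]\le\mathcal E(2\nu)$.*
2. *Let $\Theta\subseteq\mathbb R^d$ be any set on which all priors have energy at least $1/\delta$. Then there is a set $B$ with*
$$\mathbb P_0(B)\ge1-\sqrt\delta\qquad\text{and}\qquad\mathbb P_{3\theta}(B)\le\delta^{7/4}\quad\text{for all }\theta\in\Theta.$$

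The second part needs no convexity or symmetry, and the factor 3 does not depend on the dimension. It gives an interval for $h_{\mathcal A}(\theta)$ that is always valid, and is short when all vectors in $\mathcal A$ are tied.

**Lemma 2.** *For every finite $\mathcal A$ there is a map $C_{\mathcal A}$ from observations $X\sim\mathbb P_\theta$ to intervals such that:*

1. *For all $\theta$, we have $\mathbb P_\theta[h_{\mathcal A}(\theta)\notin C_{\mathcal A}(X)]\le\delta/2$.*
2. *If $\langle a,\theta\rangle$ is the same for all $a\in\mathcal A$, then $C_{\mathcal A}(X)$ has width $2(3+\sqrt3)R_\delta(\mathcal A)$ with probability at least $1-\sqrt\delta$.*

### 3.3 Optimal Intervals

Our method for budget $\lceil t\omega\rceil$ returns $[0,1]$ if $t$ is below a threshold $t_0$, which depends only on the graph, $\omega$ and $\delta$. Otherwise, it proceeds in three steps.

*Pilot.* Form the empirical MDP $\tilde P$ from the first $\lceil t^{4/5}\rceil$ samples of each pair. If a transition of the graph has empirical probability below $1/\ln t$, return $[0,1]$. Otherwise, compute the values $\tilde V$ and visit counts $\tilde\mu^\pi$ of $\tilde P$. Keep the pairs

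$$J=\{i\mid\tilde V(s_i)-\tilde P_i\tilde V\le t^{-1/5}\}.$$

*Residuals.* For $i\in J$, let $\hat\beta_i$ be the average of $\tilde V(r)-\tilde V(s_i)$ over the remaining $m_i$ sampled successors $r$. Put $\kappa=1/\ln t$ and $\varsigma_i^2=\operatorname{Var}_{\tilde P_i}(\tilde V)+\kappa^2$. With independent standard normal variables $\xi_i$, define

$$X_i=(\sqrt{m_i}\,\hat\beta_i+\kappa\xi_i)/\varsigma_i .$$

*Interval.* Let $\tilde{\mathcal A}$ consist of the vectors $(\tilde\mu_i^\pi\varsigma_i/\sqrt{m_i})_{i\in J}$ for all strategies $\pi$ that choose only pairs in $J$. Return $\tilde V(\hat s)+C_{\tilde{\mathcal A}}(X)$, widened by $t^{-0.55}$ on each side.

**Theorem 2.** *Fix a graph, an allocation $\omega$ and $\delta\le1/10$. Let $w_t$ denote the width of the interval returned with budget $\lceil t\omega\rceil$.*

1. *For every MDP $\mathcal M$ with this graph, every family of sound interval methods and every $r<R_\delta(\mathcal M,\omega)$,*
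$$\limsup_{t\to\infty}\Pr\nolimits_{\mathcal M}\big[\sqrt t\,w_t\le r/5\big]\le\delta+\delta^{21/50}<\tfrac12 .$$
2. *The method above is sound for every $t$. For every MDP $\mathcal M$ with this graph, it satisfies*
$$\liminf_{t\to\infty}\Pr\nolimits_{\mathcal M}\big[\sqrt t\,w_t\le9.5\,R_\delta(\mathcal M,\omega)\big]\ge1-\sqrt\delta>\tfrac23 .$$

### 3.4 Online MDP-SMC

A simulation cannot leave a state other than $\hat s$ more often than it enters it. The achievable sampling frequencies are therefore

$$\Omega(\mathcal M)=\Big\{\omega\ge0\ \Big|\ \sum_i\omega_i=1,\ \ \sum_{i:s_i=s}\omega_i\le\sum_i\omega_iP_i(s)\ \text{ for all }s\in S\setminus\{\hat s\}\Big\}.$$

Every positive $\omega\in\Omega(\mathcal M)$ is the stationary distribution of an irreducible *sampler*. In $s\ne\hat s$, it plays pair $i$ with probability $\omega_i/\sum_j\omega_jP_j(s)$ and resets with the remaining probability. In $\hat s$, it plays proportionally to $\omega$, and in terminal states it resets. We write $\omega^{\mathrm u}$ for the (positive) frequencies obtained by choosing actions uniformly, and define

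$$\Gamma_\delta(\mathcal M)=\inf\{R_\delta(\mathcal M,\omega)^2\mid\omega\in\Omega(\mathcal M),\ \omega>0\}.$$

Our algorithm is as follows.

1. Choose actions uniformly until every pair has $\lceil1/\varepsilon\rceil$ samples, and form the empirical MDP $\bar{\mathcal M}$ from that many samples per pair. If it misses a transition, go to step 4. Treat its pairs with Bellman gap at most $\varepsilon^{1/4}$ as optimal, and let $\bar R(\omega)$ be the resulting estimate of $R_{\delta^2}(\mathcal M,\omega)$.
2. Choose $\omega$ minimising $\bar R$ over $\omega^{\mathrm u}(\bar{\mathcal M})+\Omega(\bar{\mathcal M})$, and put $t=25\bar R(\omega)^2/\varepsilon^2$. Run the sampler that has frequencies $\omega/2$ in $\bar{\mathcal M}$ until $\lceil t\omega\rceil$ fresh samples are available.
3. Apply Sec. 3.3 with error probability $\delta^2$. If the width is at most $2\varepsilon$, output the midpoint.
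4. Otherwise, run any sound algorithm, e.g. that of [1], on fresh samples with error probability $\delta-\delta^2$.

We call an algorithm *steady on* $\mathcal M$ if $N/\tau$ converges in probability to a point of $\Omega(\mathcal M)$ as $\varepsilon\to0$. This permits guided sampling and any stopping rule.

**Theorem 3.** *The algorithm above is sound. For every MDP $\mathcal M$, writing $\Gamma=\Gamma_\delta(\mathcal M)$, the following hold as $\varepsilon\to0$.*

1. *It uses at most $101\,\Gamma/\varepsilon^2$ samples with probability at least $1-\delta-o(1)$.*
2. *Every sound algorithm that is steady on $\mathcal M$ has median sample count at least $(\Gamma/100-o(1))/\varepsilon^2$.*
3. *Every sound algorithm, steady or not, satisfies*
$$\liminf_{\varepsilon\to0}\ \varepsilon^2\,\mathbb E[\tau]\ \ge\ \frac{\Gamma}{54\sqrt{1+k/\ell}}.$$

## 4 Comparison with Existing Methods

Let $\mathcal M_{K,q}$ be the MDP whose initial state has a single action, leading uniformly to $K$ states. Each of these has $q$ actions, and each such action tosses a fair coin between $\top$ and $\bot$.

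We call an online algorithm *rectangular* if it ends with one confidence set per pair, these sets are jointly correct with probability at least $1-\delta$, and the values of the MDPs they admit differ by at most $2\varepsilon$. This covers the algorithms of [1,2].

**Proposition 1.** *As $\varepsilon\to0$, the median number of samples, multiplied by $\varepsilon^2$, has the following order. All implied constants are universal.*

| | $\mathcal M_{K,1}$ (no ties) | $\mathcal M_{K,2}$ ($K$ ties) |
|---|---|---|
| Best sound algorithm, steady or not | $\Theta(\ell)$ | $\Theta(\ell+\sqrt{K\ell})$ |
| Algorithm of Sec. 3.4 | $\Theta(\ell)$ | $\Theta(\ell+\sqrt{K\ell})$ |
| Any rectangular algorithm | $\Omega(K)$ | $\Omega(K)$ |

Thus, no improvement of the confidence sequences for individual distributions makes the interval MDP approach instance-optimal. Its loss is polynomial in the number of states, both with and without ties.

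## 5 Conclusion

The radius gives a precise meaning to using as few samples as possible. Up to a universal constant, it is the best asymptotic width on each MDP at the required confidence, and a single sound method attains it.

Three questions remain. The first is how much samplers with random limiting frequencies gain when $k\gg\ell$. The second is what is achievable before $\varepsilon$ is small enough to separate near-ties from ties. The third is how closely polynomial-time methods can approach the radius.

## References

1. K. Kueffner, T. Meggendorfer, M. Weininger, P. Wienhöft. Confidence sequences for online statistical model checking of Markov decision processes. arXiv, June 2026.
2. P. Ashok, J. Křetínský, M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. CAV, 2019.
3. T. Meggendorfer, M. Weininger, P. Wienhöft. What are the odds? Improving the foundations of statistical model checking. arXiv:2404.05424.
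4. R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
5. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR 17, 2016.
6. A. Al Marjani, A. Garivier, A. Proutiere. Navigating to the best policy in Markov decision processes. NeurIPS, 2021.
7. M. Simchowitz, K. Jamieson, B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
8. A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Towards instance-optimality in online PAC reinforcement learning. arXiv, 2023.
9. Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476.
10. G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. SIAM J. Comput. 46, 2017.
11. M. Yin, Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. AISTATS, 2020.
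12. K. Hirano, J. Porter. Impossibility results for nondifferentiable functionals. Econometrica 80, 2012.
13. A. Luedtke, M. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. Ann. Statist. 44, 2016.
14. Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
15. L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. Ann. Statist. 38, 2010.
16. R. Lyons. Random walks, capacity and percolation on trees. Ann. Probab. 20, 1992.
17. C. Borell. Positivity improving operators and hypercontractivity. Math. Z. 180, 1982.
18. J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. Math. Stat. Learn. 2, 2019.
19. Y. Baraud. Confidence balls in Gaussian regression. Ann. Statist. 32, 2004.

## A Proofs

### A.1 The Radius

We record four facts about the energy.

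**(E1)** Linear contractions do not increase $\mathcal E$. Moreover, $\mathcal E$ is convex and invariant under orthogonal maps. All of this follows from

$$\mathcal E(\nu)=\sum_{j\ge0}\frac1{j!}\Big\|\int\theta^{\otimes j}\,\nu(d\theta)\Big\|^2 .$$

**(E2)** For $0\le c\le1$, Jensen's inequality gives $\mathcal E(c\nu)\le\mathcal E(\nu)^{c^2}$.

**(E3)** Conditioning on a set of mass $p$ multiplies the energy by at most $p^{-2}$, since the integrand is positive.

**(E4)** If $\nu$ is supported in $\{\theta\in\mathbb R^d\mid\|\theta\|\ge D\}$, then for every $j\ge1$,

$$\mathcal E(\nu)\ge\Big(\frac{D^4}{2j(d+2j)}\Big)^j .$$

To see (E4), average $\nu$ over the orthogonal group, which does not increase the energy. With $U$ uniform on the unit sphere, this yields $\mathcal E(\nu)\ge\mathbb E[\cosh(D^2U_1)]$. The term of degree $2j$ in this series is $D^{4j}/\big(2^jj!\,d(d+2)\cdots(d+2j-2)\big)$.

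*Proof (of Lemma 1).* (1) Increasing $\omega$ replaces $\mathcal A$ by $\Lambda\mathcal A$ for a diagonal contraction $\Lambda$. As $h_{\Lambda\mathcal A}(\theta)=h_{\mathcal A}(\Lambda\theta)$, monotonicity follows from (E1). The other two claims follow from positive homogeneity of $h_{\mathcal A}$ and (E2).

(2) Eq. (1) with $f=V^2$ gives $\sum_i\mu_i^\pi\sigma_i^2=v(1-v)$ for $\pi\in\Pi^*$, so $\alpha>0$. For $a\in\mathcal A\setminus\{0\}$, the point mass at $\sqrt\ell\,a/\|a\|$ has energy $1/\delta$. Hence, for any finite $\mathcal A$,

$$R_\delta(\mathcal A)\ge\sqrt\ell\,\max_{a\in\mathcal A}\|a\|.\tag{2}$$

For the upper bound, the vectors $\mu^\pi$ with $\pi\in\Pi^*$ are supported on $|S|+k$ pairs and satisfy $|S|$ flow equations. These equations are independent, because the columns of any one strategy form an invertible matrix. So $\operatorname{span}\mathcal A$ has dimension at most $k+1$.

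Let $\mathcal E(\nu)\le e^\ell$ and $|h_{\mathcal A}|\ge r$ on $\operatorname{supp}\nu$. By (E1), we may project $\nu$ onto $\operatorname{span}\mathcal A$. On its support, $\|\theta\|\ge r/\alpha$. Applying (E4) with $j=\lceil\ell\rceil\le1.44\ell$ gives

$$(r/\alpha)^4\le2ej(k+1+2j)\le36\,\ell(\ell+k).$$

(3) Let corresponding vectors of $\mathcal A,\mathcal A'\subset\mathbb R^d$ be within distance $\eta$, and let $\mathcal E(\nu)\le1/\delta$. By (E3) and (E4) with $j=1$, the mass of $\nu$ outside the ball of radius $D$ is at most $p_D=\sqrt{2(d+2)/(\delta D^4)}$. For large $D$, condition $\nu$ on this ball and scale it by

$$c_D=\sqrt{\ell/(\ell-2\ln(1-p_D))}.$$

By (E2) and (E3), the result has energy at most $1/\delta$. On the ball, $|h_{\mathcal A}-h_{\mathcal A'}|\le D\eta$. Therefore $R_\delta(\mathcal A)\ge c_D(R_\delta(\mathcal A')-D\eta)$, and the same holds with the roles exchanged. Both radii are finite by (E4). Let $\eta\to0$ and then $D\to\infty$. ∎

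### A.2 Gaussian Tests

For $F\ge0$ and $\lambda>1$, define $\mathsf T_\lambda F(y)=\mathbb E[F(y/\lambda+\sqrt{1-\lambda^{-2}}\,Z)]$ with $Z\sim\mathbb P_0$. Borell's inequality [17] states that

$$\big(\mathbb E_0[(\mathsf T_\lambda F)^q]\big)^{1/q}\ge\big(\mathbb E_0[F^p]\big)^{1/p}\qquad\text{if } q<p<1\text{ and }\lambda^2\ge\frac{1-q}{1-p}.$$

The key observation is that one operator serves all means simultaneously:

$$\mathsf T_\lambda F(\lambda\theta+y)=\mathsf T_\lambda[F(\theta+\cdot)](y).$$

Take $p=1/2$ and $q=1-\lambda^2/2$ with $\lambda\ge2$, so that $q<0$. For every $\theta$, we obtain

$$\mathbb E_{\lambda\theta}[\mathsf T_\lambda F]=\mathbb E_\theta[F],\qquad\mathbb E_{\lambda\theta}[(\mathsf T_\lambda F)^q]\le\big(\mathbb E_\theta[\sqrt F]\big)^{2q}.\tag{3}$$

*Proof (of Thm. 1).* (1) Put $y=\mathbb E_0[1/L_\nu]$, which is finite and positive. Let $F=L_\nu^{-2}$ and $G=\mathsf T_2F$. Averaging the identity in (3) over $\nu$ gives $\mathbb E_0[L_{2\nu}G]=\mathbb E_0[L_\nu F]=y$. The inequality in (3) at $\theta=0$ gives $\mathbb E_0[1/G]\le y^{-2}$. By Hölder's inequality,

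$$1=\big(\mathbb E_0[L_{2\nu}]\big)^3\le\mathbb E_0[L_{2\nu}G]\cdot\mathbb E_0[1/G]\cdot\mathbb E_0[L_{2\nu}^2]\le\mathcal E(2\nu)/y .$$

(2) If $\Theta$ is empty, take $B=\mathbb R^d$. Otherwise, let $L^*$ be the element of least norm in the closed convex hull of $\{L_\theta\mid\theta\in\Theta\}$ in $L^2(\mathbb P_0)$. It is non-negative, and by assumption $e^*:=\mathbb E_0[(L^*)^2]\ge1/\delta$. Minimality implies $\mathbb E_0[L^*L_\theta]\ge e^*$ for all $\theta\in\Theta$. Thus $F=(L^*/e^*)^2$ satisfies

$$\mathbb E_0[F]\le\delta\qquad\text{and}\qquad\mathbb E_\theta[\sqrt F]\ge1\quad\text{for all }\theta\in\Theta.$$

Put $G=\mathsf T_3F$. By (3), $\mathbb E_0[G]\le\delta$ and $\mathbb E_{3\theta}[G^{-7/2}]\le1$ for all $\theta\in\Theta$. Markov's inequality gives both claims for $B=\{G\le\sqrt\delta\}$. ∎

*Proof (of Lemma 2).* Write $R=R_\delta(\mathcal A)$ and $h=h_{\mathcal A}$. Let $W=\operatorname{span}(\mathcal A-\mathcal A)$, and let $x_W$ denote the projection of $x$ onto $W$. All vectors in $\mathcal A$ have the same projection $b$ onto $W^\perp$, so

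$$h(\theta)=\langle b,\theta\rangle+h(\theta_W).$$

By Def. 1, every prior on $\Theta=\{\theta\in W\mid|h(\theta)|>R\}$ has energy above $1/\delta$. Thm. 1(2), applied in $W$, provides a set $B$. Define

$$C_{\mathcal A}(X)=\langle b,X\rangle\pm(3+\sqrt3)R\quad\text{if }X_W\in B,$$

and $C_{\mathcal A}(X)=\mathbb R$ otherwise.

The interval can miss $h(\theta)$ in two ways. The first is $|\langle b,X-\theta\rangle|>\sqrt3R$. By (2), $R\ge\sqrt\ell\,\|b\|$, so this has probability at most $\delta^{3/2}$. The second is $X_W\in B$ although $|h(\theta_W)|>3R$, which has probability at most $\delta^{7/4}$. For $\delta\le1/10$, the sum is at most $\delta/2$.

If all $\langle a,\theta\rangle$ agree, then $\theta_W=0$, and $X_W\in B$ has probability at least $1-\sqrt\delta$. ∎

### A.3 Lower Bound for Intervals

Let $\mathcal A=\{a^\pi\mid\pi\in\Pi^*\}$ and $\theta\in\operatorname{span}\mathcal A$, so that $\theta_i=0$ whenever $\sigma_i=0$. Define $\mathcal M^{\theta,t}$ by changing each pair with $\sigma_i>0$ to

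$$P_i^{\theta,t}(r)=P_i(r)\Big(1+\frac{\theta_i}{\sqrt{t\omega_i}}\cdot\frac{V(r)-P_iV}{\sigma_i}\Big).$$

For large $t$, this is an MDP with the same graph, and $P_i^{\theta,t}V=P_iV+\theta_i\sigma_i/\sqrt{t\omega_i}$.

Apply (1) in this MDP with $f=V$. Its visit counts converge to $\mu^\pi$. A strategy that uses a non-optimal pair with positive probability stays suboptimal by a constant. Every other strategy behaves like a member of $\Pi^*$. Hence

$$v(\mathcal M^{\theta,t})=v+\big(h_{\mathcal A}(\theta)+o(1)\big)/\sqrt t.\tag{4}$$

**Lemma 3.** *Let $r<R_\delta(\mathcal M,\omega)$. Let $E_t$ be events determined by the first $\lceil t\omega\rceil$ samples and private randomness. Suppose that $E_t$ has probability at most $\delta$ in every MDP with the same graph whose value differs from $v$ by more than $r/(5\sqrt t)$. Then $\limsup_t\Pr_{\mathcal M}[E_t]\le\delta^{21/50}$.*

*Proof.* Choose a prior $\nu$ with $\mathcal E(\nu)\le1/\delta$ and $|h_{\mathcal A}|>r$ on its support. By (E1), we may take it in $\operatorname{span}\mathcal A$. Put $\nu'=\frac15\nu$. Let $Y_t$ be the likelihood ratio of the samples under $\mathcal M^{\theta,t}$ against $\mathcal M$, averaged over $\theta\sim\nu'$. By (4), $\mathbb E_{\mathcal M}[Y_t\mathbf 1_{E_t}]\le\delta$ for large $t$.

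A second-order expansion shows that the log-likelihood ratio for $\theta$ is $\langle\theta,X_t\rangle-\|\theta\|^2/2+o_{\Pr}(1)$. Here $X_t$ collects the standardised sample sums of $V$ and converges in law to a standard normal vector. As $\nu'$ has finite support, $Y_t$ converges in law to $L_{\nu'}$ under $\mathbb P_0$.

For any $\eta>0$ and large $t$, the Cauchy–Schwarz inequality gives

$$\Pr\nolimits_{\mathcal M}[E_t]^2\le(\delta+\eta)\,\mathbb E_{\mathcal M}\Big[\frac1{Y_t+\eta}\Big].$$

The integrand is a bounded continuous function of $Y_t$, so the expectation has a limit of at most $\mathbb E_0[1/L_{\nu'}]$. By Thm. 1(1) and (E2), this is at most $\mathcal E(\frac25\nu)\le\delta^{-4/25}$. Let $\eta\to0$. ∎

*Proof (of Thm. 2(1)).* Let $E_t$ be the event that the interval contains $v$ and has width at most $r/(5\sqrt t)$. By soundness, Lemma 3 applies. In $\mathcal M$, the interval misses $v$ with probability at most $\delta$, which gives the claim. ∎

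### A.4 Upper Bound for Intervals

*Proof (of Thm. 2(2)).* We write $\tilde O$ to hide powers of $\ln t$.

*Soundness.* In this part, all estimates are uniform over the MDPs with the given graph, and over $\omega$ in compact subsets of $(0,\infty)^I$.

By Hoeffding's inequality, with probability $1-o(1)$ all entries of $\tilde P-P$ are at most $t^{-2/5}\ln t$ in absolute value. Fix such a pilot, and assume that the method does not return $[0,1]$.

For large $t$, all transitions of the graph then have probability at least $1/(2\ln t)$ in both $P$ and $\tilde P$. So the expected time to termination is at most $|S|(2\ln t)^{|S|}$, from every state and under every strategy. Writing $P_\pi$ for the transition matrix of $\pi$ on $S$, we have

$$(\mathrm{Id}-\tilde P_\pi)^{-1}-(\mathrm{Id}-P_\pi)^{-1}=(\mathrm{Id}-\tilde P_\pi)^{-1}(\tilde P_\pi-P_\pi)(\mathrm{Id}-P_\pi)^{-1}.$$

It follows that $\tilde\mu^\pi-\mu^\pi$ and $\tilde V-V$ are $\tilde O(t^{-2/5})$. In particular, $J$ contains every optimal pair.

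Put $\beta_i=P_i\tilde V-\tilde V(s_i)$ and $\theta_i=\sqrt{m_i}\,\beta_i/\varsigma_i$. For $i\in J$, we have $\beta_i=O(t^{-1/5})$. Eq. (1) with $f=\tilde V$ now gives

$$v=\tilde V(\hat s)+\max_{\pi\text{ within }J}\sum_i\mu_i^\pi\beta_i=\tilde V(\hat s)+h_{\tilde{\mathcal A}}(\theta)+\tilde O(t^{-3/5}).\tag{5}$$

Next, we show that the law of $X$, given the pilot, is within $o(1)$ of $\mathbb P_\theta$ in total variation. The variable $\sqrt{m_i}(\hat\beta_i-\beta_i)$ is a normalised sum of centred i.i.d. variables bounded by 1. Its variance differs from $\varsigma_i^2-\kappa^2$ by $\tilde O(t^{-2/5})$. For any Borel set $H$, the function $x\mapsto\Pr[x+\kappa\xi_i\in H]$ has second derivative $O(\kappa^{-2})$ and third derivative $O(\kappa^{-3})$.

Replace the summands one at a time by normal variables of variance $\varsigma_i^2-\kappa^2$. By Taylor's theorem, the expectation of this function changes by at most

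$$\tilde O(\kappa^{-2}t^{-2/5})+O(\kappa^{-3}t^{-1/2})=o(1).$$

The coordinates are independent, so summing over $i\in J$ proves the claim.

The widening absorbs the remainder in (5). By Lemma 2(1), the method therefore errs with probability at most $\delta/2+o(1)$, uniformly in $P$. We choose $t_0$, locally bounded in $\omega$, such that this is at most $\delta$ for all $t\ge t_0$. The method is then sound for every $t$.

*Width.* Now fix $\mathcal M$. For large $t$, every pilot as above passes the check, and $J$ is exactly the set of optimal pairs. Put $f=\tilde V-V$, which vanishes on terminal states. For $i\in J$, we have $\beta_i=P_if-f(s_i)$. Define

$$\beta_i'=\tilde P_if-f(s_i),\qquad\theta_i'=\sqrt{m_i}\,\beta_i'/\varsigma_i .$$

By (1) in $\tilde P$, we have $\langle a,\theta'\rangle=-f(\hat s)$ for all $a\in\tilde{\mathcal A}$. Moreover, $\beta-\beta'=\tilde O(t^{-4/5})$, so $\theta-\theta'=\tilde O(t^{-3/10})$. Hence the law of $X$ is also within $o(1)$ of $\mathbb P_{\theta'}$. By Lemma 2(2), with probability at least $1-\sqrt\delta-o(1)$,

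$$\sqrt t\,w_t=2(3+\sqrt3)\,R_\delta(\sqrt t\,\tilde{\mathcal A})+o(1).$$

The vectors of $\sqrt t\,\tilde{\mathcal A}$, padded with zeros, converge to the $a^\pi$. Lemma 1 and $2(3+\sqrt3)<9.5$ finish the proof. The argument is unchanged if $\omega$ depends on $t$ and converges to a positive vector. ∎

### A.5 Online Algorithms

*Proof (of Thm. 3).* The budget in step 2 is fixed before its samples are drawn. So step 3 errs with probability at most $\delta^2$, and the algorithm is sound.

(1) Step 1 takes $O(1/\varepsilon)$ samples in expectation. In probability, $\bar{\mathcal M}\to\mathcal M$ at rate $\sqrt\varepsilon$, so the optimal pairs are identified with probability $1-o(1)$. It thus suffices to consider a sequence of outcomes of step 1 with $\bar{\mathcal M}\to\mathcal M$ and the correct optimal pairs. Passing to a subsequence, $\omega\to\omega^*\ge\omega^{\mathrm u}>0$. By Lemma 1(3), $\bar R(\omega)\to R_{\delta^2}(\mathcal M,\omega^*)$.

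Take any positive $\omega'\in\Omega(\mathcal M)$. In $\bar{\mathcal M}$, its sampler has frequencies $\bar\omega'\to\omega'$. By the choice of $\omega$ and monotonicity,

$$\bar R(\omega)\le\bar R(\bar\omega')\to R_{\delta^2}(\mathcal M,\omega')\le\sqrt2\,R_\delta(\mathcal M,\omega').$$

Hence $t\le(50\,\Gamma+o(1))/\varepsilon^2$.

The chains run in step 2 converge to an irreducible chain with stationary distribution $\omega^*/2$. By the law of large numbers, this step takes $(2+o(1))t$ samples in probability. By Thm. 2(2), the width is at most $(1.9+o(1))\varepsilon$ with probability at least $1-\delta-o(1)$, and then step 3 stops.

(2) Let $N/\tau\to\omega$, and let $T<\Gamma/100$. Choose $\eta>0$ with $(1+\eta)T<\Gamma/100$, and put

$$\omega'=\frac{\omega+\eta\,\omega^{\mathrm u}}{1+\eta},\qquad t=\frac{(1+\eta)T}{\varepsilon^2}.$$

Up to probability $o(1)$, the event $\tau\le T/\varepsilon^2$ implies $N\le\lceil t\omega'\rceil$. Let $E_t$ be the event that the algorithm stops within this budget with an output within $\varepsilon$ of $v$.

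By soundness, $E_t$ has probability at most $\delta$ whenever the value differs from $v$ by more than $2\varepsilon$. Here $2\varepsilon=r/(5\sqrt t)$ for

$$r=10\sqrt{(1+\eta)T}<\sqrt\Gamma\le R_\delta(\mathcal M,\omega').$$

Lemma 3 gives $\limsup\Pr[\tau\le T/\varepsilon^2]\le\delta+\delta^{21/50}<1/2$.

(3) If the lower limit is finite, pass to a subsequence attaining it on which $\varepsilon^2\mathbb E[N]\to n$. By Wald's identity, $n$ satisfies the flow inequalities defining $\Omega(\mathcal M)$. Put $\omega=n+\eta\,\omega^{\mathrm u}$ and $t=\varepsilon^{-2}$. For this allocation, let $a$ be a longest vector $a^\pi$, and put $\theta=3a/\alpha^2$.

By (4), the value of $\mathcal M^{\theta,t}$ eventually exceeds $v+2\varepsilon$. So the event that the output is within $\varepsilon$ of $v$ has probability at least $1-\delta$ in $\mathcal M$ and at most $\delta$ in $\mathcal M^{\theta,t}$. For such an event, the change-of-measure inequality [5, Lemma 1] gives

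$$\sum_i\mathbb E[N_i]\,\mathrm{KL}(P_i\,\|\,P_i^{\theta,t})\ge(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\ell/2.$$

The left side tends to $\sum_in_i\theta_i^2/(2\omega_i)\le9/(2\alpha^2)$. Thus $\alpha^2\ell\le9$, and Lemma 1 yields

$$\frac{\Gamma}{\eta+\sum_in_i}\le R_\delta(\mathcal M,\omega)^2\le54\sqrt{1+k/\ell}.$$

Let $\eta\to0$. ∎

### A.6 The Examples

*Proof (of Prop. 1).* All non-terminal states have value $1/2$. So $\sigma_i=0$ for the initial pair and $\sigma_i=1/2$ for the coins, and $k=(q-1)K$.

*Upper bounds.* Give frequency $1/2$ to the initial pair and $1/(2qK)$ to each coin. Then $\alpha\le1$, so $\Gamma\le6\sqrt{\ell(\ell+k)}$ by Lemma 1. Now apply Thm. 3(1).

*Lower bounds for all algorithms.* With probability $1-o(1)$, each of the $K$ states occurs at most $2t/K$ times among the first $t$ samples of the initial pair. Any algorithm with $\tau\le t$ then stays within the budget $\lceil t\omega\rceil$, where $\omega$ is $1$ on the initial pair and $2/K$ on each coin. As in the proof of Thm. 3(2), its median sample count is at least $(R_\delta(\mathcal M,\omega)^2/100-o(1))/\varepsilon^2$.

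Each $a^\pi$ has $K$ non-zero entries, all equal to $1/\sqrt{8K}$. So (2) gives $R_\delta^2\ge\ell/8$. For $q=2$, perturb the two coins of each state by $\pm(u,-u)$, with independent uniform signs and $u=(\ell/(2K))^{1/4}$. This prior has energy

$$\cosh(2u^2)^K\le e^{2Ku^4}=1/\delta,$$

and $h_{\mathcal A}=u\sqrt{K/8}$ on its support. Hence $R_\delta^2\ge\sqrt{K\ell/2}\,/8$.

*Rectangular algorithms.* Let $U_j$ be the final upper bound on the bias of the first coin of state $j$. If all confidence sets are correct, then $U_j\ge1/2$ for all $j$, and the average of the $U_j-1/2$ is at most $2\varepsilon$. So at least $4K/5$ states satisfy $U_j<1/2+10\varepsilon$.

Let $F_j$ be the event that $U_j<1/2+10\varepsilon$ and this coin is tossed at most $c/\varepsilon^2$ times. If its bias were $1/2+10\varepsilon$, then $F_j$ would have probability at most $\delta$. By Pinsker's inequality, for a small universal $c$ its probability in $\mathcal M_{K,q}$ is at most $\delta+1/20$. By Markov's inequality, the probability that at least $4K/5$ of the $F_j$ occur is below $0.19$.

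Up to probability $o(1)$, the event $\tau\le cK/(2\varepsilon^2)$ implies that every coin is tossed at most $c/\varepsilon^2$ times. This event therefore has probability at most $\delta+0.19+o(1)<1/2$. ∎
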